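# Can the Joint Method for Positive and Unlabelled Data Be Made Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the label frequency is known, logistic regression can be fitted to positive and unlabelled data by minimizing a convex weighted risk. The joint method of Teisseyre, Mielniczuk and Łazęcka estimates the label frequency as well, but its risk is not convex. We ask whether some other loss, possibly with more parameters, can estimate both quantities and remain convex. The answer has two parts. First, this is impossible in every finite dimension if the risk minimizer is to be independent of the feature distribution, as it is for the weighted method. For bounded parameters we prove this under a mild smoothness condition. Second, for bounded features and parameters it becomes possible once the minimizer may depend on the feature distribution. We construct a single convex loss, of dimension polynomial in the number of features, which recovers the coefficients and the label frequency exactly whenever they are identifiable. No lower bound on the strength of identification is needed. If the Fisher information is nonsingular, the resulting estimator almost surely equals the global maximum likelihood estimator for all large samples.

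**Keywords:** Positive unlabelled learning · Logistic regression · Label frequency · Convex risk minimization · Elicitation

## 1 Introduction

In positive and unlabelled (PU) data the class $Y\in\{0,1\}$ is hidden. One sees features $X$ and an indicator $S$ of being labelled, and only positive examples can be labelled. A register of diagnosed patients is a typical case, since people absent from it may be healthy or ill. Under the Selected Completely At Random (SCAR) assumption, $P(S=1|X)=cP(Y=1|X)$, where $c=P(S=1|Y=1)$ is the label frequency [1].

Teisseyre, Mielniczuk and Łazęcka [2] compare three ways of fitting a logistic model to such data. The naive method is convex but inconsistent. The weighted method is convex and consistent, but $c$ must be supplied. Their joint method maximizes the likelihood over both the coefficients and $c$, and it is not convex. It is natural to ask whether there is a fourth method which is convex, consistent and does not need $c$. We allow any loss, any reparametrization and any finite number of additional parameters.

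We make two contributions. Theorem 1 shows that no such method can have a risk minimizer determined by the model parameters alone. Theorem 2 shows that on bounded parameter sets such a method nevertheless exists, and that it suffices to let the minimizer depend also on the second moments of labelled and unlabelled features. The main point of Theorem 2 is uniformity. One loss works for all identifiable distributions, including those with singular Fisher information and those for which two distant parameters fit almost equally well.

Earlier work falls into three groups. The first concerns convex losses for a known class prior or known noise rates [3,4]. In particular, Song et al. [4] quantify the efficiency lost by the convex surrogate relative to maximum likelihood.

The second group accepts the non-convexity caused by unknown labelling probabilities. It uses minorization-maximization [5], a convex-concave decomposition [6] or alternation between two convex problems [7]. None of these methods minimizes a single convex risk.

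The third group provides our general tools. Recovering a quantity from the minimizer of a higher-dimensional risk is called indirect elicitation [8], and its convex version is studied in [9]. The dimension bounds of [9] do not distinguish the two kinds of minimizer above. Lifting a problem to a moment space and taking convex envelopes of its terms is also a known technique [10,11]. Finite convergence theorems for moment relaxations [12] concern polynomial objectives and give an order which depends on the instance. Here the objective is transcendental, and the lift is fixed before the distribution is chosen.

Section 2 gives the definitions. Sections 3 and 4 contain the negative and the positive result, and Sect. 5 concludes. Three technical lemmas are proved in Sect. 6.

## 2 Assumptions and Convex Methods for PU Data

We observe an iid sample of $(X,S)$. There are $d\ge1$ bounded features and an intercept, so $X\in\{1\}\times[-1,1]^d\subset\mathbb R^m$ with $m=d+1$. The distribution $\mu$ of $X$ is called the *design*. For $\theta=(b,c)$, $b=(b_0,\dots,b_d)$ and $\sigma(v)=1/(1+e^{-v})$, the model is
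$$P(S=1|X=x)=p_\theta(x):=c\,\sigma(x^Tb).$$
The joint method uses the loss $\ell(\theta;x,s)=\ell_s(p_\theta(x))$, where $\ell_1(p)=-\log p$ and $\ell_0(p)=-\log(1-p)$. We consider the parameter sets
$$\Theta_\infty=\mathbb R^m\times(0,1],\qquad \Theta_B=\{\|b\|_1\le B\}\times[c_0,1],$$
with $B>0$ and $0<c_0<1$. A pair $(\mu,\theta)$ is *identifiable* in $\Theta$ if $EXX^T$ is nonsingular and no other $\theta'\in\Theta$ satisfies $p_{\theta'}=p_\theta$ $\mu$-almost surely.

**Definition.** A *convex method* of dimension $k$ consists of a convex set $U\subset\mathbb R^k$, a loss $L(u;x,s)$ and an arbitrary map $\psi:U\to\mathbb R^{m+1}$. The loss is finite and convex in $u$ on an open convex set containing $U$.

- The method is *consistent* on $\Theta$ if, for every identifiable $(\mu,\theta)$, the risk $EL(u;X,S)$ attains its minimum on $U$ and every minimizer satisfies $\psi(u)=\theta$.
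- It is *design-free* if there is a map $\varphi:\Theta\to U$ such that $\varphi(\theta)$ minimizes the risk for every identifiable $(\mu,\theta)$.

For known $c$, the weighted loss $\log(1+e^{x^Tb})-(s/c)x^Tb$ gives a consistent design-free method. A convex reparametrization of the joint loss would also be design-free.

The following coordinates will be useful. On the line $x(z)=(1,z,0,\dots,0)$ we have
$$1/p_\theta(x(z))=y_\theta(z):=\lambda+Ae^{\beta z},\qquad \lambda=1/c,\quad A=e^{-b_0}/c,\quad \beta=-b_1. \tag{1}$$
For $j=2,\dots,d$, let $x^{(j)}$ be the point whose $j$th feature is 1 and whose other features are 0. A nonzero exponential sum with at most three exponents has at most two real zeros. Hence, if $b_1\ne0$, every design with atoms at three different points $x(z)$ and at all $x^{(j)}$ identifies $\theta$.

## 3 Nonexistence of Design-Free Convex Methods

In this section we show that the weighted method has no design-free analogue for unknown $c$.

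**Theorem 1.** *Let $d\ge1$ and $k<\infty$.*

*(i) No design-free convex method of dimension $k$ is consistent on $\Theta_\infty$.*

*(ii) The same holds on $\Theta_B$ for methods whose map $\varphi$ is $C^\infty$ on some nonempty open set.*

The proof uses only finitely supported designs and only the recovery of $c$. Part (ii) excludes, for example, lifting $\theta$ to its monomials of any fixed degree. Its condition is automatic if $U$ and $L$ are definable in the real exponential field, as are finite expressions in arithmetic operations, exp, log and max. Indeed, one can then choose a definable $\varphi$ among the common minimizers of the conditional risks, and a definable map is analytic on an open set [13].

We need a lemma based on the classical description of proper losses by their concave minimal risk [14]. Let $O$ be the set of interior points of $\Theta$ with $b_1\neq0$. For fixed $z$ write
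$$p(\theta)=p_\theta(x(z)),\qquad D(\theta)=L(\varphi(\theta);x(z),0)-L(\varphi(\theta);x(z),1).$$

**Lemma 1.** *For a consistent design-free convex method, all but countably many $z\in[-1,1]$ have the following property. For each $\theta_0\in O$ there is an affine function $h(\theta)$ of $\varphi(\theta)$ such that, for all $\theta\in O$,*
$$|D(\theta)-D(\theta_0)-h(\theta)|\le\frac{|p(\theta)-p(\theta_0)|}{\min\{p(\theta),1-p(\theta)\}}\,|h(\theta)|. \tag{2}$$
*Moreover, if $p(\theta)\ne p(\theta_0)$, then $h(\theta)$ and $D(\theta)-D(\theta_0)$ are nonzero and have the sign of $p(\theta)-p(\theta_0)$.*

Call such $z$ *good*. For good $z$, the intervals spanned by $D$ on different level sets of $p$ have disjoint interiors. Thus $D$ is constant on all but countably many of these level sets.

*Proof of Theorem 1(i).* We let the intercept tend to infinity. Take distinct good points $z_1,\dots,z_{k+2}$. Let $T\subset\mathbb R^3$ be the closed unit ball centred at $(0,2,2)$, and put $F_j(\xi)=\xi_1+\xi_2e^{\xi_3z_j}$. At each point of $T$ the gradients of the $F_j$ are nonzero and pairwise nonparallel. Hence $F_j$ attains its minimum and maximum at boundary points $\xi_j^-$ and $\xi_j^+$ at which no other $F_i$ is extremal. Let $T'$ be a countable dense subset of $T$ containing these points and the centre.

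Define $\theta_n(\xi)$ by $b_2=\dots=b_d=0$ and
$$(\lambda,A,\beta)=(y+\xi_1/n,\ \xi_2/n,\ \xi_3),$$
so that $1/p_{\theta_n(\xi)}(x(z_j))=y+F_j(\xi)/n$. Choose $y\in(2,3)$ so that, for all $n$, $j$ and $\xi\in T'$, the countably many exceptional level sets are avoided.

Apply Lemma 1 at $z_j$ with $\theta_0=\theta_n(0,2,2)$. On $T'$, the difference $D(\theta_n(\xi))-D(\theta_0)$ is a strictly decreasing function of $F_j(\xi)$. Normalize it so that its values at $\xi_j^-$ and $\xi_j^+$ differ by 1. It is then bounded by 1 in absolute value. By (2), it is within $O(1/n)$ of an affine function of $\varphi(\theta_n(\xi))$.

Any $k+2$ such affine functions are linearly dependent. Passing to a diagonal subsequence, we obtain a unit vector $\alpha$ and bounded nonincreasing functions $g_j$ with
$$\sum_j\alpha_jg_j(F_j(\xi))=0\quad(\xi\in T'),\qquad g_j(F_j(\xi_j^-))-g_j(F_j(\xi_j^+))=1. \tag{3}$$
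Extend $g_j$ monotonically to $F_j(T)$. It has countably many discontinuities, so the first identity holds almost everywhere on $T$.

We now use a differentiation argument familiar from the theory of ridge functions. Mollifying in $\xi_1$ gives the same identity for smooth functions $\tilde g_j$ on a slightly smaller ball. Apply $\partial_1^{k+1-i}\partial_2^{i}$ for $i=0,\dots,k+1$. The Vandermonde matrix $(e^{i\xi_3z_j})$ is invertible, so each $\alpha_j\tilde g_j$ is a polynomial.

The identity for these polynomials extends to $\mathbb R^3$ by analyticity. Differentiating in $\xi_2$ at $\xi_2=0$ gives $\sum_j\alpha_j\tilde g_j'(\xi_1)e^{\xi_3z_j}=0$, so every $\alpha_j\tilde g_j$ is constant. Letting the mollifier shrink shows that $\alpha_jg_j$ is constant on the interior of $F_j(T)$. Comparing the first identity in (3) at $\xi_j^-$ and $\xi_j^+$ now gives $\alpha_j=0$ for every $j$, a contradiction. ∎

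*Proof of Theorem 1(ii).* We use spans of derivatives to force an algebraic relation, as in the study of maps sending lines into hyperplanes [15]. We need the following observation.

(∗) *Let $f(t,w)$ be a smooth matrix-valued function on a nonempty open set. Let $J(t,w)$ be the span of the columns of $f$ and of all its derivatives in $t$. On some open box, a fixed finite list of these columns is a basis of $J$, and $J(t,w)$ equals the span of the columns of $f(t',w)$ over all $t'$ in the box.*

To see this, choose a basis at a point where $\dim J$ is maximal. It remains a basis nearby. Its $t$-derivatives lie in $J$, so $J$ is locally independent of $t$, and (∗) follows.

Fix $b_2,\dots,b_d$ so that $\bar\varphi=(1,\varphi)$ is smooth on an open set $O'$ of triples $(\lambda,A,\beta)$ belonging to $O$. Apply (∗) to $\bar\varphi(y-Ae^{\beta z},A,\beta)$ with $t=(A,\beta)$ and $w=(z,y)$. Let $\Pi(z,y)$ be the orthogonal projector onto $J^\perp$, which is smooth. For $\theta\in O'$ with $(A,\beta,z,y)$ in the box,
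$$y_\theta(z)=y\quad\Longrightarrow\quad\Pi(z,y)\bar\varphi(\theta)=0. \tag{4}$$
For good $z$ the converse holds too. Indeed, take $\theta_0$ on the level set $\{y_\theta(z)=y\}$ and write $h=\gamma^T\bar\varphi$ in Lemma 1. By continuity and the change of sign, $h$ vanishes on this level set in $O'$, so $\gamma\in J^\perp$. Off the level set, $h\ne0$.

Apply (∗) again, to $\Pi(z,y_\theta(z))$ with $t=z$ and $w=\theta$, on the open set where (4) applies. We obtain a box $I\times O''$ and spaces
$$J'(\theta)=\sum_{z\in I}\operatorname{range}\Pi(z,y_\theta(z)),$$
which are orthogonal to $\bar\varphi(\theta)$. Take distinct $z_0,z_1\in I$ with $z_1$ good, take $\theta_0\in O''$, and put $y_i=y_{\theta_0}(z_i)$. Then $y_0\ne y_1$. By (4) and its converse, for $\theta\in O''$,
$$\operatorname{range}\Pi(z_1,y_1)\subset J'(\theta)\iff y_\theta(z_1)=y_1. \tag{5}$$

Restrict to the surface $y_\theta(z_0)=y_0$, with coordinates $a=Ae^{\beta z_0}$ and $\beta$. There the $j$th derivative of $y_\theta$ at $z_0$ is $a\beta^j$ for $j\geq 1$. By the chain rule, the basis of $J'(\theta)$ from (∗), evaluated at $z_0$, is polynomial in $(a,\beta)$. So the left side of (5) is the vanishing of finitely many polynomial minors. The right side is the curve
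$$a\,(e^{\beta(z_1-z_0)}-1)=y_1-y_0.$$
Some nonzero polynomial therefore vanishes on an arc of this curve. This makes $e^{\beta(z_1-z_0)}$ an algebraic function of $\beta$, which is false. ∎

## 4 A Convex Version of the Joint Method

We now work on $\Theta_B$ and allow the minimizer to depend on the design. Constants denoted by $C$ depend only on $B$ and $c_0$ and may change between occurrences. Constants denoted by $K$ may also depend on $d$. With $\delta=c_0\sigma(-B)$ we have $\delta\le p_\theta\le c-\delta$.

The idea is to bound each term of the joint risk from below by a function in a fixed finite-dimensional space. The error must be smaller than the excess risk, which can be arbitrarily small far from the true parameter. We therefore first describe how the excess risk can be small.

For $\tau\in[0,1]^m$ let $q_\tau(t)=\prod_{i=1}^m(t-\tau_i)$. Let $\mathcal W_\nu$ be the set of polynomials $\omega(c)=\prod_{l=1}^\nu(c-c_l)^2$ with all $c_l\in[c_0,1]$.

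**Lemma 2.** *There are $\nu\le Cm^2$ and $\kappa\in[e^{-Cm},1]$ with the following property. Let $\mu$ be any design with $EXX^T$ nonsingular, let $\theta^\circ=(b^\circ,c^\circ)\in\Theta_B$, and put $t=p_{\theta^\circ}(X)$. Let $\tau$ consist of the eigenvalues of $(EXX^T)^{-1}E[tXX^T]$. Then some $\omega\in\mathcal W_\nu$ with $\omega(c^\circ)=0$ satisfies*
$$E(p_\theta(X)-t)^2\ \ge\ \kappa\,\omega(c)\,Eq_\tau(t)^2\qquad\text{for all }\theta=(b,c)\in\Theta_B. \tag{6}$$

Thus a wrong parameter can fit well only if $c$ is near one of $\nu$ points, or if $P(S=1|X)$ is concentrated near $m$ values. Since $E[tXX^T]=E[SXX^T]$ under $\theta^\circ$, those $m$ values are determined by observable second moments. They are Rayleigh–Ritz values, and we use them as interpolation nodes in the manner of Gaussian quadrature. This gives lower bounds whose error matches (6).

**Lemma 3.** *There are $K<\infty$ and a continuous map $\Phi:\Theta_B\times[0,1]^m\to\mathbb R^{k'}$, $k'\le m^C$, whose coordinates include $\theta$, with the following property. For every $(x,s)$, $t\in[\delta,1-\delta]$, $\tau^\circ\in[0,1]^m$ and $\omega\in\mathcal W_\nu$, there is $w$ with $\|w\|\le K$ such that, for all $(\theta,\tau)$,*
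$$0\le\ell(\theta;x,s)-w^T\Phi(\theta,\tau)\le\tfrac14(p_\theta(x)-t)^2+\tfrac\kappa8\,\omega(c)\,q_{\tau^\circ}(t)^2+K\|\tau-\tau^\circ\|^2. \tag{7}$$

The last term of (7) will be absorbed by a Gaussian likelihood for the second moments. For a pair $\Omega=(\Omega_0,\Omega_1)$ of positive definite $m\times m$ matrices, let $\tau(\Omega)\in[0,1]^m$ be the ordered eigenvalues of $(\Omega_0^{-1}+\Omega_1^{-1})^{-1}\Omega_1^{-1}$. Let $U$ be the closed convex hull of the points
$$\Psi(\theta,\Omega)=\big(\Phi(\theta,\tau(\Omega)),\ \Omega_0,\ \Omega_1,\ -\log\det\Omega_0-\log\det\Omega_1\big).$$
For $u=(u_\Phi,V_0,V_1,r)$ define
$$L(u;x,s)=\max_{w\in W(x,s)}w^Tu_\Phi+3mK\,(x^TV_sx+r), \tag{8}$$
$$W(x,s)=\{w:\ \|w\|\le K,\ \ w^T\Phi(\theta,\tau)\le\ell(\theta;x,s)\text{ for all }\theta,\tau\}.$$
The sets $W(x,s)$ are nonempty and compact, with closed graph. Hence $L$ is measurable in $x$, and it is convex and uniformly Lipschitz in $u$. Let $\psi(u)$ be the coordinates of $u_\Phi$ corresponding to $\theta$.

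**Algorithm 1.** Convex joint method

> **Input:** sample $(x_i,s_i)$, $i=1,\dots,n$.
> Find $\hat u\in\arg\min_{u\in U}n^{-1}\sum_iL(\,u;x_i,s_i)$.
> **Output:** $(\hat b,\hat c)=\psi(\hat u)$.

**Theorem 2.** *The convex method (8) has dimension at most $(d+1)^{C}$, where $C=C(B,c_0)$.*

*(i) It is consistent on $\Theta_B$.*

*(ii) Let $(\mu,\theta^*)$ be identifiable, with nonsingular Fisher information. Almost surely, for all large $n$, the minimum in Algorithm 1 is attained, and every minimizer yields the global minimizer on $\Theta_B$ of the empirical joint risk.*

By (ii), the convex method has the same limit distribution as maximum likelihood, so it loses no asymptotic efficiency.

*Proof. Step 1: the second moments.* Let $Q$ be any distribution of $(X,S)$ for which both matrices $M_s=E_Q[1_{\{S=s\}}XX^T]$ are nonsingular. Put $\Omega_s^\circ=M_s^{-1}$, $\tau^\circ=\tau(\Omega^\circ)$ and
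$$H(\Omega)=\sum_{s=0,1}\big[\operatorname{tr}(\Omega_sM_s)-\log\det\Omega_s\big].$$
Let $\gamma$ range over the eigenvalues of $\Omega_0M_0$ and $\Omega_1M_1$, and let $\varrho=\max|\log\gamma|$. Then
$$H(\Omega)-H(\Omega^\circ)=\sum_\gamma(\gamma-1-\log\gamma)\ge\min(\varrho,1)^2/3.$$
Since $e^{-\varrho}M_s\preceq\Omega_s^{-1}\preceq e^{\varrho}M_s$, the logit of each Rayleigh quotient defining $\tau(\Omega)$ differs from its value at $\Omega^\circ$ by at most $2\varrho$. The Courant–Fischer formula gives $|\tau_i(\Omega)-\tau_i^\circ|\le\min(\varrho,1)$. Therefore, however ill-conditioned the $M_s$ are,
$$3m\,[H(\Omega)-H(\Omega^\circ)]\ge\|\tau(\Omega)-\tau^\circ\|^2. \tag{9}$$

*Step 2: a criterion for exactness.* For $\theta^\circ\in\Theta_B$ write $t=p_{\theta^\circ}(X)$, $R(\theta)=E_Q\ell(\theta;X,S)$ and $\Delta(\theta)=E_Q(p_\theta(X)-t)^2$. Suppose that, on $\Theta_B$,

(a) $R(\theta)-R(\theta^\circ)\ge\Delta(\theta)$, and $\Delta(\theta)>0$ for $\theta\ne\theta^\circ$;

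(b) $\kappa\,\omega(c)\,E_Qq_{\tau^\circ}(t)^2\le2\Delta(\theta)$ for some $\omega\in\mathcal W_\nu$.

We claim that $u^\circ=\Psi(\theta^\circ,\Omega^\circ)$ minimizes $\mathcal R(u)=E_QL(u;X,S)$ on $U$, and that every minimizer has $\psi(u)=\theta^\circ$.

By the definition of $W$, we have $\mathcal R(u^\circ)\le R(\theta^\circ)+3mKH(\Omega^\circ)$. Let $u=\sum_i\pi_i\Psi(\theta_i,\Omega^i)$ be a finite convex combination. For each $(x,s)$, bound the maximum in (8) from below using the vector $w$ of Lemma 3, and apply (7) to each term of the combination. Taking expectations and using (a), (b) and (9), we get
$$\begin{aligned}\mathcal R(u)&\ge\sum_i\pi_i\Big[R(\theta_i)-\tfrac12\Delta(\theta_i)-K\|\tau(\Omega^i)-\tau^\circ\|^2+3mKH(\Omega^i)\Big]\\&\ge\mathcal R(u^\circ)+\tfrac12\sum_i\pi_i\Delta(\theta_i).\end{aligned}$$
By compactness, for each $\varepsilon>0$ there is $a_\varepsilon>0$ with $\|\theta-\theta^\circ\|\le\varepsilon+a_\varepsilon\Delta(\theta)$ on $\Theta_B$. As $\psi(u)=\sum_i\pi_i\theta_i$, it follows that
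$$\mathcal R(u)\ge\mathcal R(u^\circ),\qquad\|\psi(u)-\theta^\circ\|\le\varepsilon+2a_\varepsilon[\mathcal R(u)-\mathcal R(u^\circ)].$$
Both inequalities extend to $U$ by continuity, which proves the claim.

*Step 3: proof of (i).* Let $Q$ come from an identifiable pair $(\mu,\theta^\circ)$. Then $M_s\succeq\delta EXX^T$ is nonsingular. Condition (a) follows from identifiability and Pinsker's inequality, which gives $R(\theta)-R(\theta^\circ)\ge2\Delta(\theta)$. Condition (b) follows from Lemma 2.

*Step 4: proof of (ii).* Let $Q$ be the empirical distribution, and let $\theta^\circ=\hat\theta_n$ minimize its joint risk $R_n$. Denote the corresponding $\Delta$ by $\Delta_n$. By the uniform law of large numbers, almost surely $\hat\theta_n\to\theta^*$, and the two functions
$$\Delta_n\qquad\text{and}\qquad R_n-R_n(\hat\theta_n)-\Delta_n$$
converge in $C^2(\Theta_B)$ to their population versions. By Step 3, both limits are positive away from $\theta^*$.

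Their Hessians at $\theta^*$ are $2\Gamma$ and $\mathcal I-2\Gamma$, where $\Gamma=E\nabla p\nabla p^T$ and $\mathcal I=E[\nabla p\nabla p^T/(p(1-p))]$ is the Fisher information. Since $\delta^2\mathcal I\preceq\Gamma\preceq\mathcal I/4$, both Hessians are positive definite. Both empirical functions vanish at $\hat\theta_n$ and have nonnegative derivatives there in feasible directions. Hence, for some $a>0$ and all large $n$, both are at least $a\|\theta-\hat\theta_n\|^2$ on $\Theta_B$. This gives (a), and also uniqueness of $\hat\theta_n$.

For large $n$ the empirical matrices $M_s$ are nonsingular. Apply Lemma 2 to the empirical design and $\hat\theta_n$, obtaining $\omega_n$ and ordered eigenvalues $\tau_n'$. The vectors $\tau_n'$ and $\tau_n^\circ$ have the same limit, so
$$E_Qq_{\tau_n^\circ}(t)^2\le E_Qq_{\tau_n'}(t)^2+o(1).$$
Moreover, $\omega_n(c)\le(c-\hat c_n)^2\le\Delta_n(\theta)/a$. Together with (6), this gives (b) for large $n$. Step 2 completes the proof. ∎

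## 5 Conclusions

Convexity, consistency and an unknown label frequency are compatible in PU logistic regression with bounded features and parameters. One convex risk of polynomial dimension handles every identifiable distribution, and in regular cases it eventually reproduces the joint estimator. Its minimizer carries information about the features. By Theorem 1 some such dependence is necessary, subject to the smoothness condition in part (ii), although the feature distribution is ancillary for the parameters.

Theorem 2 is an existence result. Its exponent is not explicit, and we do not claim that (8) can be evaluated in polynomial time. As for the joint method itself, identification of $c$ relies on the logistic model being correct. We leave open whether a design-dependent convex method exists on all of $\Theta_\infty$, and whether smoothness can be removed from Theorem 1(ii).

## 6 Proofs

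### 6.1 Proof of Lemma 1

Let $r_{x,p}(u)=pL(u;x,1)+(1-p)L(u;x,0)$. For $\theta\in O$, mix the point mass at $x$ with a finite identifying design, and let the weight of the latter tend to zero. This shows that $\varphi(\theta)$ minimizes $r_{x,p_\theta(x)}$ on $U$ for every $x$.

The function $G_z(p)=\inf_Ur_{x(z),p}$ is concave. Let $O_z$ be the open set of those $\theta\in O$ for which $G_z$ is affine near $p_\theta(x(z))$. For $\theta\in O_z$, the affine function $p\mapsto r_{x(z),p}(\varphi(\theta))$ majorizes $G_z$ and touches it at that point. So $\varphi(\theta)$ minimizes $r_{x(z),p}$ for all nearby $p$.

Suppose that $\theta$ belongs to $O_{z_1}$, $O_{z_2}$ and $O_{z_3}$ for distinct $z_i$. Change $c$ slightly, keep $b_0,b_1$ fixed, and adjust $b_2,\dots,b_d$ so that the probabilities at the points $x^{(j)}$ do not change. Call the new parameter $\theta'$. For the uniform design on the points $x(z_i)$ and $x^{(j)}$, both parameters are identifiable, and $\varphi(\theta)$ minimizes both risks. This contradicts consistency.

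Thus each point of a countable dense subset of $O$ lies in at most two sets $O_z$. Consequently $O_z$ is empty for all but countably many $z$.

Fix $z$ with $O_z$ empty. Write $p=p(\theta)$, $p_0=p(\theta_0)$ and
$$\Lambda_s=L(\varphi(\theta);x(z),s)-L(\varphi(\theta_0);x(z),s).$$
Optimality gives
$$p\Lambda_1+(1-p)\Lambda_0\le0\le p_0\Lambda_1+(1-p_0)\Lambda_0. \tag{10}$$
If $p\ne p_0$, both inequalities are strict. Otherwise one point of $U$ would be optimal at both $p$ and $p_0$, so $G_z$ would be affine between them and $O_z$ would be nonempty. Subtraction shows that $D(\theta)-D(\theta_0)=\Lambda_0-\Lambda_1$ has the sign of $p-p_0$.

By the optimality condition at $u_0=\varphi(\theta_0)$, there are subgradients $g_s$ of $L(\cdot\,;x(z),s)$ at $u_0$ with $(p_0g_1+(1-p_0)g_0)^T(u-u_0)\ge0$ on $U$. Put $h=(g_0-g_1)^T(\varphi(\theta)-u_0)$. The subgradient inequalities give
$$a_1:=\Lambda_1+(1-p_0)h\ge0,\qquad a_0:=\Lambda_0-p_0h\ge0.$$
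By (10),
$$0\le pa_1+(1-p)a_0\le(p-p_0)h,$$
and the second inequality is strict if $p\ne p_0$. This gives the sign of $h$. Since $\Lambda_0-\Lambda_1-h=a_0-a_1$, it also gives (2). ∎

### 6.2 Proof of Lemma 2

It suffices to treat finitely supported $\mu$. The general case follows by weak approximation, since $\mathcal W_\nu$ is compact and both sides of (6) are continuous in $(\mu,\omega)$ where $EXX^T$ is nonsingular.

Write $\Delta=E(p_\theta(X)-t)^2$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the linear functions of $x$, which include the constants. Let $\rho(f)=\|f-\Pi f\|$.

*Step 1: the eigenvalues.* On linear functions, the operator $Tf=\Pi(tf)$ has matrix $(EXX^T)^{-1}E[tXX^T]$. Its eigenvalues lie in $[0,1]$, and $q_\tau(T)=0$ by the Cayley–Hamilton theorem. From
$$t^j-T^j1=(t^j-\Pi t^j)+\Pi\big[t\,(t^{j-1}-T^{j-1}1)\big]$$
we get $\|t^j-T^j1\|\le\sum_{i=1}^j\rho(t^i)$. The absolute values of the coefficients of $q_\tau$ sum to at most $2^m$. Hence
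$$\|q_\tau(t)\|=\|q_\tau(t)-q_\tau(T)1\|\le m2^m\max_{1\le j\le m}\rho(t^j). \tag{11}$$

*Step 2: elimination of $b$.* Split $[c_0,1]$ into $\lceil4/\delta\rceil$ closed intervals of length at most $\delta/4$. Fix one of them, $J$, and let $c\in J$. Put
$$G=\{x:t(x)\le\min J-\delta/4\},\qquad g_c(p)=\log p-\log(c-p),$$
so that $x^Tb=g_c(p_\theta(x))$. On $G$, both $t$ and $p_\theta$ lie in $[\delta,c-\delta/4]$, where $0<g_c'\le5/\delta$. Outside $G$ we have $t-p_\theta\ge\delta/2$ and $|x^Tb|\le B$. Taking $1_Gg_c(t)$ to be zero outside $G$, we obtain $|1_Gg_c(t)-x^Tb|\le C|t-p_\theta|$ and $\mu(G^c)\le C\Delta$. Therefore
$$\rho(1_Gg_c(t))^2\le C\Delta,\qquad\rho(t^j)^2\le2\rho(1_Gt^j)^2+C\Delta. \tag{12}$$

*Step 3: reduction to $m+1$ points.* The quantity $\rho(f)^2$ is a ratio of Gram determinants. By the Cauchy–Binet formula,
$$\rho(f)^2=\sum_I\Big(\sum_{x\in I}a_{I,x}f(x)\Big)^2, \tag{13}$$
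where $I$ runs over the $(m+1)$-element subsets of the support, and the $a_{I,x}$ do not depend on $f$. Fix $I$, and list the coefficients and the values of $t$ at the points of $I\cap G$ as $a_i,t_i$. Put
$$F(c)=\sum_ia_ig_c(t_i),\qquad r_I=\max_{1\le j\le m}\Big|\sum_ia_it_i^j\Big|.$$
We have $-F'(c)=\sum_ia_i/(c-t_i)=P(c)/\prod_i(c-t_i)$ for a polynomial $P$ of degree at most $m$. In particular, $|F'|\ge|P|$ on $J$. Integrating $\zeta^jP(\zeta)/\prod_i(\zeta-t_i)$ over the circle $|\zeta|=2$ gives
$$r_I\le2^{m+1}\max_{|\zeta|=2}|P(\zeta)|.$$

Expand $P$ in the Legendre polynomials of an interval $J'\subset J$ of length $h$. The $j$th coefficient is at most $(2j+1)h^{-1}\int_{J'}|P|$ in absolute value. The $j$th polynomial is at most $(13/h)^j$ in modulus on $|\zeta|=2$. It follows that
$$\int_{J'}|F'|\ge e^{-Cm}h^{m+1}r_I.$$
Split $J$ into at most $m+1$ closed intervals on which $F$ is monotone, and let $\gamma_l$ minimize $|F|$ on the $l$th interval. On that interval $|F(c)|\ge|F(c)-F(\gamma_l)|$. All distances in $J$ are at most 1, so, repeating points if necessary,
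$$F(c)^2\ge e^{-Cm}r_I^2\prod_{l=0}^m(c-\gamma_l)^{2m+2}\qquad(c\in J). \tag{14}$$

*Step 4: averaging.* Average the products in (14) over $I$ with weights proportional to $r_I^2$. The result is a monic polynomial of degree $2(m+1)^2$ which is nonnegative on $\mathbb R$. It therefore equals $\prod_l|c-\zeta_l|^2$ for $(m+1)^2$ complex numbers $\zeta_l$. Replace each $\zeta_l$ by the nearest point of $[c_0,1]$. This gives $\omega_J\in\mathcal W_{(m+1)^2}$, which is no larger on $[c_0,1]$. By (13) and (14),
$$\rho(1_Gg_c(t))^2\ge e^{-Cm}\omega_J(c)\sum_Ir_I^2\ge e^{-Cm}\omega_J(c)\max_{1\le j\le m}\rho(1_Gt^j)^2.$$
If $\sum_Ir_I^2=0$, this holds for any $\omega_J$.

Since $\omega_J\le1$ on $[c_0,1]$, (11) and (12) now give $\omega_J(c)\|q_\tau(t)\|^2\le e^{Cm}\Delta$ for $c\in J$. The polynomial $\omega=(c-c^\circ)^2\prod_J\omega_J$ satisfies (6), with $\nu=1+\lceil4/\delta\rceil(m+1)^2$. ∎

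### 6.3 Proof of Lemma 3

*Step 1: a polynomial in the residual.* Choose a smooth nondecreasing $\chi:\mathbb R\to\mathbb R$ which equals the logit on $[\sigma(-B-1),\sigma(B+1)]$ and satisfies $|\chi^{(j)}|\le C^{j+1}(j!)^2$. It is obtained by multiplying the derivative of the logit by a standard cutoff of Gevrey class 2 and integrating.

Put $f(c,t)=\chi(t/c)$. Gevrey bounds are preserved by composition with analytic maps, so the derivatives of $f$ of order $j$ on $[c_0,1]\times[0,1]$ are also bounded by $C^{j+1}(j!)^2$. The residual
$$v=x^Tb-f(c,t)=\chi(p_\theta(x)/c)-\chi(t/c)$$
satisfies $|v|\le C_1|p_\theta(x)-t|$.

On the compact set where $t\in[\delta,1-\delta]$, $c\in[c_0,1]$ and $|f(c,t)+v|\le B$, consider
$$v^{-2}\Big[\ell_s\big(c\sigma(f(c,t)+v)\big)-\ell_s(t)-\ell_s'(t)\,t(1-t/c)\,v\Big].$$
If $|v|<1$, then $|f|<B+1$, so $f$ is the logit of $t/c$. Thus $c\sigma(f)=t$ and $c\sigma'(f)=t(1-t/c)$. By Taylor's formula, the displayed function extends continuously to $v=0$.

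By the Weierstrass theorem, it can be approximated from below within $1/(4C_1^2)$ by a polynomial in $(t,c,v)$. We obtain polynomials $P_{s,t}(c,1/c,v)$ such that
$$0\le\ell(\theta;x,s)-P_{s,t}(c,1/c,v)\le\tfrac14(p_\theta(x)-t)^2. \tag{15}$$
Their degrees are at most some $N\ge2$. Both $N$ and a bound on their coefficients depend only on $B$ and $c_0$.

*Step 2: approximation of $f$.* Let $\varepsilon\in[e^{-Cm},1]$, to be fixed below. For $0\le j<2m$, let $f_j(c,\tau)$ be the divided difference of $f(c,\cdot)$ at the first $j+1$ entries of $(\tau_1,\tau_1,\dots,\tau_m,\tau_m)$. The Hermite–Genocchi formula expresses a divided difference of order $j$ as an integral of the $j$th derivative over a simplex of volume $1/j!$. In particular, each $f_j$ is smooth.

Apply Newton's interpolation formula in $t$ at the doubled nodes $\tau^\circ$. Then apply it to the remainder, in $c$, at the double roots of $\omega$. This gives
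$$f(c,t)=\sum_{j<2m}\alpha_jf_j(c,\tau^\circ)+q_{\tau^\circ}(t)^2\big[\pi(c)+\omega(c)r(c)\big]. \tag{16}$$
Here the $\alpha_j\in[-1,1]$ depend only on $t$ and $\tau^\circ$, and $\pi$ is a polynomial of degree less than $2\nu$. The function $r$ is a mixed divided difference of $f$ of total order $n_0=2m+2\nu$. The Hermite–Genocchi formula yields
$$\|r^{(n_0)}\|_\infty\le C^{2n_0+1}((2n_0)!)^2\le(Cn_0^4)^{n_0}.$$

We use Jackson's theorem in the following form [16, Ch. 4]. On an interval of length at most 2, and for $n_1\ge2n_0$, some polynomial of degree at most $n_1$ approximates $r$ within $(4/n_1)^{n_0}\|r^{(n_0)}\|_\infty$. Since $m\le n_0\le Cm^2$, a degree $n_1\le Cm^8$ gives error at most $\varepsilon$.

In (16), replace $r$ by this polynomial. Also replace $f_j(c,\tau^\circ)$ by its Taylor approximation around the *variable* point $\tau$,
$$f_j(c,\tau)+(\tau^\circ-\tau)^T\nabla_\tau f_j(c,\tau).$$
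The resulting function $\tilde f(c,\tau)$ satisfies
$$|\tilde f(c,\tau)-f(c,t)|\le\varepsilon\,\omega(c)q_{\tau^\circ}(t)^2+K_1\|\tau-\tau^\circ\|^2. \tag{17}$$
It lies in the span of the fixed list
$$c^l\ \ (-1\le l\le2\nu+n_1),\qquad b_i,\qquad\tau_i,\qquad f_j-\tau^T\nabla_\tau f_j,\qquad\partial f_j/\partial\tau_i, \tag{18}$$
which has at most $Cm^8$ members. The coefficients are bounded uniformly in $(t,\tau^\circ,\omega)$, because all the polynomials involved have bounded degree and bounded supremum on $[c_0,1]$.

*Step 3: substitution.* Put $\tilde v=x^Tb-\tilde f$. The residual $v$ is bounded by a constant $C$. The first term on the right of (17) is at most 1, and the second is at most $K_1m$. Hence
$$\begin{aligned}|P_{s,t}(c,1/c,\tilde v)-P_{s,t}(c,1/c,v)|&\le C\big(|\tilde v-v|+|\tilde v-v|^N\big)\\&\le C_2\,\varepsilon\,\omega(c)q_{\tau^\circ}(t)^2+K_2\|\tau-\tau^\circ\|^2=:\mathcal E,\end{aligned}$$
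where $C_2\ge1$ depends on neither $\varepsilon$ nor $d$. Choose $\varepsilon=\kappa/(16C_2)$.

Let $\Phi$ list all products of at most $N$ members of (18). It includes $\theta$, and its length is at most $(Cm^8)^N$, which is bounded by $m^C$ because $m\ge2$. The function $P_{s,t}(c,1/c,\tilde v)-\mathcal E$ has the form $w^T\Phi$ with uniformly bounded $w$. By (15),
$$0\le\ell(\theta;x,s)-w^T\Phi(\theta,\tau)\le\tfrac14(p_\theta(x)-t)^2+2\mathcal E.$$
For sufficiently large $K$ this is (7). ∎
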